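# On total Lagrange duality with non-metrizable constraint spaces and the span of the support functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a real Banach space $X$ contains no copy of $c_0$ if and only if the support functionals of every non-empty bounded closed convex subset of $X$ span a barrelled subspace of $X^*$. Equivalently, a continuous linear map from a Fréchet space into $X^*$ is onto as soon as its range contains the support functionals of one such set. If $X$ is a Banach lattice without $c_0$, every functional is a sum of four support functionals of any such set. We deduce that stable total Lagrange duality rules out a duality gap for convex problems with bounded feasible level sets in two situations. In the first, $X$ contains no copy of $c_0$ and the multipliers form a Fréchet or an (LB)-space. In the second, $X$ is a Banach lattice without $c_0$ and the constraint space is any separated locally convex space. The implication fails in every Banach space containing $c_0$.

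**Keywords.** Total Lagrange duality, zero duality gap, locally Farkas-Minkowski condition, support functionals, barrelled spaces, martingales

## 1 Introduction

Boţ, Grad and Wanka [4] studied the convex optimization problems

$$(P_p)\qquad \inf_{x\in U,\ g(x)\in -C}\,[f(x)+\langle p,x\rangle],\qquad p\in X^*,$$

where $g$ maps into an arbitrary separated locally convex space $Y$, together with their Lagrange duals

$$(D_p)\qquad \sup_{\lambda\in C^*}\inf_{x\in U}\,[f(x)+\langle p,x\rangle+(\lambda g)(x)].$$

They showed that a subdifferential condition, $(GBCQ(f,\mathcal A))$, is equivalent to *stable total duality*: whenever $(P_p)$ has an optimal solution, so has $(D_p)$, and the two values agree. For $Y=\mathbb R^T$ this leads to the locally Farkas-Minkowski condition (see [9]).

The condition is strictly weaker than stable strong duality [4, Remark 11]. On its face it says nothing about the problems $(P_p)$ without a solution, and in a non-reflexive Banach space these can be the typical ones even when the feasible set is bounded. Characterizations of a zero duality gap such as those in [3] use $\varepsilon$-subdifferentials for all $\varepsilon>0$. We ask when the exact condition is enough.

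Up to sign, the perturbations for which $(P_p)$ is solvable form the range of a subdifferential, so the question is how large such a range must be. It is always dense in the domain of the conjugate [7]. Under the Radon-Nikodým property the support functionals of a bounded closed convex set are residual, and hence span the dual (see [1, 6, 12]). Without this property they can be meagre, by a theorem of Bourgain and Stegall (see [6]).

The closest earlier result we know is due to Fonf [11] (see also [15]). If $X$ contains no copy of $c_0$ and its norm attaining functionals are covered by an increasing sequence of *weak\* closed* absolutely convex sets, then one of these sets has an interior point. Weak\* closed covers arise in duality when $Y$ is metrizable, because $Y^*$ is then a countable union of weak\* compact sets. This compactness is lost when the multipliers are required to be integrable functions, or finitely supported families over an uncountable index set.

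We prove two theorems that need no compactness. The first extends the statement above to *norm closed* convex covers, and to the range of the subdifferential of any coercive proper convex lower semicontinuous function. It yields an open mapping theorem whose hypothesis is tested on subgradients only. The second shows that a martingale convergence property, which holds in all Banach lattices without $c_0$, makes every interior point of the domain of the conjugate an average of four nearby subgradients. In particular the norm attaining functionals span the dual of $L^1[0,1]$ under every equivalent norm, so this spanning property does not imply the Radon-Nikodým property.

Section 2 contains the notation and two lemmas common to both proofs. The theorems on the range of a subdifferential are proved in Section 3. Section 4 applies them to total duality and gives the converse statements. Section 5 records what is and is not covered.

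## 2 Preliminaries

Throughout, $X$ is a real Banach space and $X^*$ carries the **norm** topology. We write $B(x,r)$ for an open ball and use the maximum norm on products. A *support functional* of a set $D\subseteq X$ is an element of $X^*$, possibly zero, which attains its supremum on $D$. An *(LB)-space* is a separated inductive limit of an increasing sequence of Banach spaces with continuous inclusions.

Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We denote by $\varphi^*$ its conjugate, by $\partial_\kappa\varphi$ its $\kappa$-subdifferential and by $R(\partial\varphi)$ the range of its subdifferential. Put
$$\Omega=\operatorname{int}\operatorname{dom}(\varphi^*).$$
Besides Ekeland's principle, we use the following facts.

- If $p\in\partial_\kappa\varphi(y)$, there are $x'$ and $p'\in\partial\varphi(x')$ with $\|x'-y\|\le\sqrt\kappa$ and $\|p'-p\|\le\sqrt\kappa$. Hence $R(\partial\varphi)$ is dense in $\operatorname{dom}(\varphi^*)$ (Brøndsted-Rockafellar [7]).
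- The graph of $\partial\varphi$ is norm closed, and $\varphi^*$ is locally Lipschitz on $\Omega$. Moreover, $p\in\Omega$ if and only if all lower level sets of $\varphi-p$ are bounded (see [17]).
- If $\inf_k\|u_k\|>0$ and the sums $\sum_{k\in J}u_k$ over finite sets $J\subseteq\mathbb N$ are bounded, then $X$ contains a copy of $c_0$ (Bessaga-Pełczyński [2]).

Assume $\Omega\ne\emptyset$, and fix an open ball $V\subseteq\Omega$ on which $\varphi^*$ is $L$-Lipschitz. The elements of the non-empty set
$$G=\{(x,p)\in X\times V:\ p\in\partial\varphi(x)\}$$
are called *states*. Every state satisfies $\|x\|\le L$. A vector $u\in X$ *shifts* the state $(x,p)$ *within* $\eta$ if $(x+u,p)$ is at distance less than $\eta$ from some state.

**Lemma 1.** *Let $(x_i,p_i)$, $i=1,\dots,N$, be states, let $W_i\ni p_i$ be open sets, and let $0<t<r$ and $\eta>0$. Suppose that the closed set $E\subseteq X^*$ contains $\sum_i p_i'$ whenever $(x_i',p_i')\in G\cap(B(x_i,r)\times W_i)$ for all $i$.*

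*Then there is $\beta>0$ with the following property. If $\|e\|<\beta$ and $e+\sum_ip_i\notin E$, some $u\in X$ with $\|u\|=t$ and $\langle e,u\rangle\ge0$ shifts every $(x_i,p_i)$ within $\eta$.*

**Proof.** Choose $\delta>0$ with $2\delta<\eta$ and $B(p_i,2\delta)\subseteq W_i\cap V$ for all $i$. Then choose $\beta>0$ with $\beta t/\delta<\min\{\eta,r-t\}$. Put
$$\varphi_i(y)=\varphi(y)-\varphi(x_i)-\langle p_i,y-x_i\rangle,\qquad F_i(z)=\inf_y\,[\varphi_i(y)+\delta\|z-y\|].$$
Each $F_i$ is convex, non-negative and $\delta$-Lipschitz, and it vanishes at $x_i$.

Take $e$ as in the statement and $0<\varepsilon<\operatorname{dist}(e+\sum_ip_i,E)$. Apply Ekeland's principle to $H(u)=\sum_iF_i(x_i+u)-\langle e,u\rangle$ on the closed ball of radius $t$. This gives a point $u$ with $H(u)\le H(0)=0$ which minimizes $H+\varepsilon\|\cdot-u\|$ on that ball. In particular
$$0\le F_i(x_i+u)\le\langle e,u\rangle<\beta t.$$

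Let $z=x_i+u$ and take any $q_i\in\partial F_i(z)$, so that $\|q_i\|\le\delta$. For $\kappa>0$ choose $y$ realizing the infimum in $F_i(z)$ up to $\kappa$. Then $\delta\|z-y\|\le F_i(z)+\kappa$, and for all $v\in X$
$$\varphi_i(v)\ge F_i(v)\ge F_i(z)+\langle q_i,v-z\rangle\ge\varphi_i(y)-\kappa+\langle q_i,v-y\rangle .$$
Thus $p_i+q_i\in\partial_\kappa\varphi(y)$. For small $\kappa$, the Brøndsted-Rockafellar theorem gives a state $(x_i',p_i')$ with $\|x_i'-z\|<\beta t/\delta$ and $\|p_i'-p_i-q_i\|\le\sqrt\kappa<\delta$. So $u$ shifts $(x_i,p_i)$ within $\eta$. The new state lies in $B(x_i,r)\times W_i$, and letting $\kappa\to0$ we get $\sum_i(p_i+q_i)\in E$.

If $\|u\|<t$, the sum rule for continuous convex functions provides $q_i\in\partial F_i(x_i+u)$ with $\|\sum_iq_i-e\|\le\varepsilon$. This contradicts the choice of $\varepsilon$. Hence $\|u\|=t$. $\square$

The second lemma is abstract. Let $\mathcal G$ be any subset of a product of two Banach spaces, whose elements we again call states, and let $\rho:\mathcal G\to[0,+\infty)$. In the applications $\rho(x,p)$ measures how far $x$ can be moved while $p$ stays almost fixed.

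We call $\rho$ *saturated* if $\rho(x,p)\ge r$ whenever $(x,p)\in\mathcal G$, $r>0$, and some open set $W\ni p$ satisfies

$(S)$ for every $\eta>0$ there is $\gamma>0$ such that each state in $B(x,r)\times W$ either has $\rho>\gamma$, or is at distance less than $\eta$ from a state with $\rho>3r$.

A subset $K$ of the second factor is called *negligible* if $\rho(x,p)\ge r$ whenever $(x,p)\in\mathcal G$, $W\ni p$ is open, and all states in $B(x,r)\times W$ have their second component in $K$.

**Lemma 2.** *Let $\rho$ be saturated and $K$ negligible. Suppose that $\rho(x,p)<r$, that $W\ni p$ is open and that $\varepsilon>0$. Then there is a state $(x',p')$ with*
$$\|x'-x\|<r+\varepsilon,\qquad p'\in W\setminus K,\qquad \rho(x',p')<\varepsilon .$$

**Proof.** Put $r'=\varepsilon/4$. Since $(S)$ fails for $B(x,r)\times W$, this set contains a state $(x'',p'')$ with $\rho(x'',p'')<r'$. Suppose that the conclusion is false. Then every state in $B(x'',2r')\times W$ either has its second component in $K$ or has $\rho>3r'$.

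Given $\eta>0$, put $\gamma=\frac12\min\{\eta,r'\}$. Let $(y,q)\in B(x'',r')\times W$ be a state at distance at least $\eta$ from all states with $\rho>3r'$. Then all states in $B(y,2\gamma)\times(B(q,\eta)\cap W)$ have their second component in $K$, so $\rho(y,q)\ge2\gamma$. Thus $(S)$ holds for $B(x'',r')\times W$. This gives $\rho(x'',p'')\ge r'$, a contradiction. $\square$

## 3 New results on the range of a subdifferential

In this section $\varphi$ is proper, convex and lower semicontinuous, with $\Omega\neq\emptyset$.

**Theorem 1.** *Suppose that $X$ contains no copy of $c_0$. If $R(\partial\varphi)$ is covered by an increasing sequence of norm closed convex sets $K_n\subseteq X^*$, then some $K_n$ has non-empty interior.*

**Proof.** Assume that every $K_n$ has empty interior. We construct a saturated function on $G$ for which all the $K_n$ are negligible.

*Step 1: definition of $\rho$.* A *cell* is a set $Q=B(a,r)\times W$ with $W\subseteq X^*$ open. The *depth* of $(x,p)\in Q$ in $Q$ is $r-\|x-a\|$. Call a family $\mathcal B$ of cells *mobile* if the following holds for all $t,\eta>0$. Given finitely many states, each of depth greater than $t$ in some cell of $\mathcal B$, there is one vector $u$ with $|\,\|u\|-t\,|<\eta$ which shifts all of them within $\eta$.

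Let $\mathcal B_0$ consist of the cells $Q$ such that $G\cap Q\subseteq X\times K_n$ for some $n$. This family is mobile. Indeed, for $N$ states as above choose one $n$ that serves all their cells. Apply Lemma 1 with $r$ equal to the least of the depths and with $E=NK_n$. Since $E$ has empty interior, the required functional $e$ exists.

Mobility involves only finitely many cells at a time. By Zorn's lemma, $\mathcal B_0$ is therefore contained in a maximal mobile family $\mathcal B$. Let $\rho(s)$ be the supremum of the depths of $s$ in the cells of $\mathcal B$ that contain it, and let $\rho(s)=0$ if there is no such cell. Mobility and the bound $\|x\|\le L$ give $\rho\le2L$. Each $K_n$ is negligible because $\mathcal B_0\subseteq\mathcal B$.

*Step 2: $\rho$ is saturated.* Let $Q=B(a,r)\times W$ satisfy $(S)$. By maximality it suffices to prove that $\mathcal B\cup\{Q\}$ is mobile.

Take finitely many states $s_i=(x_i,p_i)$ of depth greater than $t$ in cells $Q_i\in\mathcal B\cup\{Q\}$, and take $\eta>0$. We may assume that some $Q_i$ equals $Q$. Decrease $\eta$ so that all these depths exceed $t+2\eta$, and so that $B(p_i,\eta)\subseteq W$ whenever $Q_i=Q$. Then $r>t+2\eta$. Let $\gamma<\eta/2$ correspond to $\eta/2$ in $(S)$.

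We construct vectors $u_1,u_2,\dots$ with $\gamma/2<\|u_k\|<2\gamma$, and write $u_J=\sum_{j\in J}u_j$. After $k$ steps we shall have states $s_{i,J}$, for $J\subseteq\{1,\dots,k\}$, with
$$\|s_{i,J}-(x_i+u_J,p_i)\|<\eta. \tag{1}$$
Some of these states will be *tied* to a cell of $\mathcal B$ containing them. Initially $s_{i,\emptyset}=s_i$. It is tied to $Q_i$ if $Q_i\ne Q$, and is untied otherwise.

Suppose that $k$ steps have been made and that $\|u_J\|<t$ for all $J\subseteq\{1,\dots,k\}$. The next step has two parts.

(a) By (1), all untied states lie in $Q$. Using $(S)$, replace each untied state having $\rho\le\gamma$ by a state at distance less than $\eta/2$ which has depth greater than $r$ in some cell of $\mathcal B$. Tie the new state to that cell.

(b) Every current state now has depth greater than $\gamma$ in a cell of $\mathcal B$. For untied states this follows from (a), and for tied states it is checked below. Choose $0<\eta_k<\min\{\gamma/2,2^{-k-2}\eta\}$ so small that the $\eta_k$-ball around the second component of each tied state lies in the second factor of its cell. Mobility gives $u_{k+1}$ with $|\,\|u_{k+1}\|-\gamma\,|<\eta_k$ which shifts all current states within $\eta_k$. Keep the states $s_{i,J}$, and let $s_{i,J\cup\{k+1\}}$ be a state at distance less than $\eta_k$ from $s_{i,J}+(u_{k+1},0)$. It inherits the tie of $s_{i,J}$, if there is one.

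The history of any state contains at most one replacement, and its shifting errors add up to less than $\eta/2$. This proves (1). When a tie is made, the depth exceeds $t+2\eta$. From then until the use of mobility in (b), the first component has changed by some $u_{J'}$ with $J'\subseteq\{1,\dots,k\}$, plus an error of norm less than $\eta/2$. Since $\|u_{J'}\|<t$, the depth still exceeds $\gamma$, as was claimed in (b).

Because $X$ contains no copy of $c_0$, the Bessaga-Pełczyński theorem shows that the construction stops. At the first $k$ for which some $\|u_J\|\ge t$, we have $k\in J$ and $\|u_J\|<t+2\gamma<t+\eta$. By (1), $u_J$ shifts every $s_i$ within $\eta$. Hence $\mathcal B\cup\{Q\}$ is mobile.

*Step 3: conclusion.* Put $r_0=2L+1$ and $r_n=2^{-n}$ for $n\ge1$. Start with $W_0=V$ and any state $(x_0,p_0)$. Repeated use of Lemma 2 gives states $(x_n,p_n)$ and open balls $W_n\ni p_n$ of radius less than $r_n$ such that
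$$\|x_n-x_{n-1}\|<r_{n-1}+r_n,\qquad \rho(x_n,p_n)<r_n,\qquad \operatorname{cl}(W_n)\subseteq W_{n-1}\setminus K_n .$$
These states converge to a pair $(x,p)$ with $p\in\partial\varphi(x)$ and $p\notin\bigcup_nK_n$. This is a contradiction. $\square$

**Remark 1.** Obtaining $c_0$ from bounded sums of directions that are almost invisible to support functionals is a classical idea, used in particular by Fonf [11]. The maximal mobile family allows us to dispense with weak\* closedness and with interior points of $\operatorname{dom}(\varphi)$.

Theorem 1 can take the place of Baire's theorem in the proof of the Robinson-Ursescu theorem [16].

**Theorem 2.** *Suppose that $X$ contains no copy of $c_0$. Let $\Lambda$ be a Fréchet or an (LB)-space, let $\Theta:\Lambda\times X^*\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and put $h(p)=\inf_\lambda\Theta(\lambda,p)$. If $h<+\infty$ on $R(\partial\varphi)$, then $h$ is bounded above on a non-empty open set.*

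**Proof.** First let $\Lambda$ be a Fréchet space. Choose $p_0\in\Omega\cap R(\partial\varphi)$, $\lambda_0\in\Lambda$ and a real number $c>\Theta(\lambda_0,p_0)$. The set
$$\Gamma=\{(\lambda,q):\Theta(\lambda_0+\lambda,p_0+q)\le c\}$$
is closed and convex, and it contains the origin. For a convex zero neighbourhood $O\subseteq\Lambda$, put $\Gamma(O)=\{q:(\lambda,q)\in\Gamma\text{ for some }\lambda\in O\}$.

By convexity of $\Theta$, the increasing sets $p_0+n\Gamma(O)$ cover $R(\partial\varphi)$. So $\operatorname{cl}(\Gamma(O))$ has interior points, by Theorem 1. The origin is one of them. Otherwise a non-zero element of $X^{**}$ would be non-negative on $\Gamma(O)$, hence on $R(\partial\varphi)-p_0$, whose closure is a zero neighbourhood.

Take a decreasing base $(O_k)$ of absolutely convex zero neighbourhoods, and choose $\delta_k\in(0,1]$ with $B(0,\delta_k)\subseteq\operatorname{cl}(\Gamma(O_k))$. For $\|q\|<\delta_1/2$ we can choose successively $(\lambda_k,q_k)\in\Gamma$ with $\lambda_k\in O_k$ and
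$$\Big\|q-\sum_{j\le k}2^{-j}q_j\Big\|<2^{-k-1}\delta_{k+1}.$$
The series $\sum_j2^{-j}(\lambda_j,q_j)$ converges to a point $(\lambda,q)\in\Gamma$. Thus $h\le c$ on $B(p_0,\delta_1/2)$.

Now let $\Lambda$ be the inductive limit of Banach spaces $\Lambda_n$. Choose closed balls $B_n\subseteq\Lambda_n$ which increase and cover $\Lambda$. Put $D_n=\{p:\Theta(\lambda,p)\le n\text{ for some }\lambda\in B_n\}$. By Theorem 1, some $\operatorname{cl}(D_n)$ has an interior point $p_0$, which we may take in $D_n$. Let $\lambda_0\in B_n$ satisfy $\Theta(\lambda_0,p_0)\le n$.

Define $\Gamma\subseteq\Lambda_n\times X^*$ as before, with $c=n$. For each convex zero neighbourhood $O\subseteq\Lambda_n$, the set $\Gamma(O)$ contains a positive multiple of $D_n-p_0$. Its closure is therefore a zero neighbourhood, and the same series argument applies in $\Lambda_n$. $\square$

For arbitrary multiplier spaces, series are not available and we need finite sums of subgradients.

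A *twin martingale* in $X$ is a sequence $M_n=(M_n^1,M_n^2)$ of $X^2$-valued random variables, adapted to an increasing sequence of finite $\sigma$-algebras $\mathcal F_n$, with $M_0$ constant and with the following property. Conditionally on each atom of $\mathcal F_n$, the increments $M_{n+1}^1-M_n^1$ and $M_{n+1}^2-M_n^2$ are independent, identically distributed and of mean zero. We consider the condition

$(TM)$ every uniformly bounded twin martingale in $X$ converges almost surely.

It follows from the Radon-Nikodým property, under which all uniformly bounded martingales converge [8]. It also passes to closed subspaces and finite products.

**Theorem 3.** *Suppose that $X$ satisfies $(TM)$. Then, for every $\bar p\in\Omega$ and $\varepsilon>0$, the functional $\bar p$ is the average of four elements of $R(\partial\varphi)\cap B(\bar p,\varepsilon)$.*

**Proof.** Take the ball $V$ with centre $\bar p$ and radius at most $\varepsilon$. As states we now use the elements of
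$$\mathcal G=\{(x,p)\in X^2\times(X^*)^2:\ (x^1,p^1)\in G,\ (x^2,p^2)\in G\}.$$
Put $\pi(p)=(p^1+p^2)/2$.

A *$(t,\eta)$-excursion* from $(x,p)\in\mathcal G$ is a finite twin martingale $M_0=x,M_1,\dots,M_n$ such that

- $\operatorname{dist}((z,p),\mathcal G)<\eta$ for every value $z$ of every $M_k$;
- $\mathbb P(\|M_n-x\|\ge t)>1-\eta$.

Let $\rho(x,p)$ be the supremum of those $t\ge0$ for which $(t,\eta)$-excursions from $(x,p)$ exist for all $\eta>0$. Then $\rho\le2L$.

*Step 1: $\pi^{-1}(E)$ is negligible if $E\subseteq X^*$ is closed and has empty interior.* Let $(x,p)\in\mathcal G$, let $W\ni p$ be open, and suppose that $\pi(p')\in E$ for all states $(x',p')$ in $B(x,r)\times W$. Fix $0<\eta<t<r$. Let $D$ be the set of vectors of norm $t$ which shift both $(x^1,p^1)$ and $(x^2,p^2)$ within $\eta$.

Lemma 1, applied to the set $2E$, gives $\sup_{u\in D}\langle e,u\rangle\ge0$ for a dense set of $e$ in a zero neighbourhood. Since $D$ is bounded, this inequality holds for all $e\in X^*$. Hence $0$ lies in the closed convex hull of $D$.

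Take independent copies $\xi,\xi'$ of a finitely valued random vector in $D$ with $\|\mathbb E\xi\|<\eta$. Then $M_1=x+(\xi-\mathbb E\xi,\xi'-\mathbb E\xi)$ defines a $(t-\eta,2\eta)$-excursion. As $t$ and $\eta$ were arbitrary, $\rho(x,p)\ge r$.

*Step 2: $\rho$ is saturated.* Let $(x,p)$, $r$ and $W$ satisfy $(S)$. Fix $0<t<r$ and $0<\eta<r-t$ with $B(p,\eta)\subseteq W$. Let $\gamma$ correspond to $\eta/4$ in $(S)$, and put $\eta_k=2^{-k-2}\eta$ for $k\ge1$.

We build a twin martingale starting at $x$, in rounds. On each atom where the construction is still running, the current value $z$ is accompanied by a state $s$ with $\|s-(z,p)\|<\eta/4$. Initially $s=(x,p)$. If $\|z-x\|\ge t$ at the beginning of round $k$, we stop on that atom. Otherwise $s\in B(x,r)\times W$, and there are two cases.

(a) If $\rho(s)>\gamma$, append the increments of a $(\gamma,\eta_k)$-excursion from $s$. The first property of excursions provides the new accompanying state. Its error exceeds the previous one by less than $\eta_k$, and $\sum_k\eta_k=\eta/4$.

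(b) Otherwise choose a state $s'$ with $\|s'-s\|<\eta/4$ and $\rho(s')>3r$. Append the increments of a $(3r,\eta/4)$-excursion from $s'$, and then stop. With conditional probability greater than $1-\eta/4$, the final value is at distance at least $3r-t>t$ from $x$.

We insert zero increments so that each round ends at a deterministic time, and keep the process constant after stopping. The result is a twin martingale whose values $z$ all satisfy $\operatorname{dist}((z,p),\mathcal G)<\eta$. It is uniformly bounded, so it converges almost surely.

The probability that round $k$ is of type (a) and produces a displacement smaller than $\gamma$ is at most $\eta_k$. By the Borel-Cantelli lemma, almost every path that never stops has infinitely many displacements of size at least $\gamma$. Such a path does not converge. Hence the construction stops almost surely, and after sufficiently many rounds it is a $(t,\eta)$-excursion. Thus $\rho(x,p)\ge r$.

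*Step 3: the set $S=\{\pi(p):(x,p)\in\mathcal G\}$ is residual in $V$.* In the Banach-Mazur game two players alternately choose a decreasing sequence of non-empty open subsets of $V$. If the second player can force the intersection to lie in $S$, then $S$ is residual [13, Theorem 8.33].

Let $V_1,V_2,\dots$ be the moves of the first player, and let $r_n$ be as in the proof of Theorem 1. Put $W_0=V\times V$ and choose a state $(x_0,p_0)$ with $\pi(p_0)\in V_1$. Suppose that $(x_{n-1},p_{n-1})$ has been chosen with
$$\rho(x_{n-1},p_{n-1})<r_{n-1},\qquad p_{n-1}\in W_{n-1}\cap\pi^{-1}(V_n).$$
Choose an open ball $W_n\ni p_{n-1}$ of radius less than $r_n$ whose closure lies in this intersection. Let $E_n$ be the closure of the set of all $\pi(p')$, where $(x',p')$ ranges over the states satisfying
$$\|x'-x_{n-1}\|<r_{n-1}+r_n,\qquad p'\in W_n,\qquad\rho(x',p')<r_n. \tag{2}$$

By Lemma 2, $\pi^{-1}(E_n)$ cannot be negligible. So $E_n$ has interior points, by Step 1. As $E_n\subseteq\operatorname{cl}(V_n)$, the second player may answer with $V_n\cap\operatorname{int}(E_n)$. The next move $V_{n+1}$ then contains $\pi(p_n)$ for some state $(x_n,p_n)$ satisfying (2).

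The chosen states converge to a state $(x,p)$ with $\pi(p)\in\bigcap_nV_n$. Since the diameters of the $E_n$ tend to zero, this intersection is $\{\pi(p)\}\subseteq S$.

Finally, $S$ and $2\bar p-S$ are both residual in $V$, so they intersect. Thus $\bar p$ is the midpoint of two elements of $S$. $\square$

**Theorem 4.** *Every Banach lattice containing no copy of $c_0$ satisfies $(TM)$.*

**Proof.** *Step 1: the scalar case.* We show that a twin martingale $(z_n)$ with values in the Euclidean plane and with $\sup_n\mathbb E|z_n|<\infty$ is uniformly integrable. For $R\ge1$ put
$$\psi_R(z)=\sqrt{R^2+|z|^2},\qquad \Delta_R(z,v)=\psi_R(z+v)-\psi_R(z)-\langle\nabla\psi_R(z),v\rangle .$$
Fix $z$, and write $a=\psi_1(z)$ and $m(\tau)=\min\{\tau^2/a,|\tau|\}$. Let $\xi,\xi'$ be independent, identically distributed, finitely valued real variables of mean zero. Since $\Delta_R(z,v)\le\min\{|v|^2/(2a),2|v|\}$, we have
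$$\mathbb E\,\Delta_R(z,(\xi,\xi'))\le8\,\mathbb E\,m(\xi).$$

Let $v_\perp$ be the component of $(0,v)\in\mathbb R^3$ orthogonal to $(1,z)$. Then $\Delta_1(z,v)\ge|v_\perp|^2/(2(a+|v|))$. At least one coordinate of $z$ has square at most $a^2/2$. For the corresponding unit vector $v_0$ this gives
$$\Delta_1(z,\tau v_0)\ge\frac{\tau^2}{4(a+|\tau|)}\ge\frac{m(\tau)}8 .$$
The function $\Delta_1(z,\cdot)$ is convex. Averaging out the other coordinate by Jensen's inequality, we obtain
$$\mathbb E\,\Delta_1(z,(\xi,\xi'))\ge\tfrac18\,\mathbb E\,m(\xi).$$

Apply the two estimates conditionally at each step and sum. For $n\ge k$ we get
$$\mathbb E(|z_n|-R)^+\le\mathbb E\psi_R(z_n)-R\le\mathbb E\psi_R(z_k)-R+64\,[\mathbb E\psi_1(z_n)-\mathbb E\psi_1(z_k)].$$
The sequence $\mathbb E\psi_1(z_n)$ is increasing and bounded, so the bracket is uniformly small for large $k$. For fixed $k$, $\mathbb E\psi_R(z_k)-R\to0$ as $R\to\infty$. Hence $(z_n)$ is uniformly integrable and converges in mean.

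*Step 2: lattices.* A twin martingale takes countably many values, so we may assume that the lattice $X$ is separable. Since $X$ contains no copy of $c_0$, its norm bounded increasing sequences converge. It can therefore be represented as a continuously embedded order ideal of $L^1(\mu)$, for a probability measure $\mu$ [14, Theorems 1.c.4 and 1.b.14].

Closed balls of $X$ are closed in $L^1(\mu)$. Indeed, if $\|x_k\|\le1$ and $x_k\to x$ almost everywhere, then the elements $\inf_{k\ge n}|x_k|$ have norm at most $1$ and increase to $|x|$.

Let $(M_n)$ be a uniformly bounded twin martingale in $X$. For $\mu$-almost every $\omega$, $(M_n(\omega))$ is a scalar twin martingale. The function $\omega\mapsto\sup_n\mathbb E|M_n(\omega)|$ is integrable, by monotone convergence. Step 1 and dominated convergence show that $M_n$ converges in $L^1(\mathbb P;L^1(\mu)^2)$ to some $M_\infty$.

Since $X$ is separable and its closed balls are closed in $L^1(\mu)$, the limit $M_\infty$ is a bounded, strongly measurable $X^2$-valued variable. Moreover, $M_n=\mathbb E[M_\infty\mid\mathcal F_n]$. Such martingales converge almost surely in every Banach space [8, Chapter V]. $\square$

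**Remark 2.** Condition $(TM)$ is a real relative of the convergence of analytic martingales studied by Edgar [10]. The passage from $L^1(\mu)$ to $X$ in Step 2 is the semi-embedding argument of Bourgain and Rosenthal [5].

## 4 Characterizations for zero duality gap under total Lagrange duality

Let $Y$ be a separated locally convex space ordered by a convex cone $C\ni0$, with dual cone $C^*$. Let $U\subseteq X$ be closed and convex. As in [4], the map $g:X\to Y\cup\{\infty\}$ is $C$-convex and $C$-epi-closed, which means that the set $\{(x,y):y\in g(x)+C\}\subseteq X\times Y$ is convex and closed. For $\lambda\in C^*$ put $(\lambda g)(x)=\langle\lambda,g(x)\rangle$ on $\operatorname{dom}(g)$, and $(\lambda g)(x)=+\infty$ elsewhere.

The feasible set $\mathcal A=\{x\in U:g(x)\in-C\}$ is closed and convex. Let $f$ be proper, convex and lower semicontinuous with $\mathcal A\cap\operatorname{dom}(f)\ne\emptyset$. By [4, Theorem 3], stable total duality is equivalent to the validity, at all $x\in\mathcal A\cap\operatorname{dom}(f)$, of

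$$(GBCQ(f,\mathcal A))\qquad \partial(f+\delta_{\mathcal A})(x)=\bigcup_{\lambda\in C^*,\ (\lambda g)(x)=0}\partial\big(f+\delta_U+(\lambda g)\big)(x),$$

where $\delta$ denotes the indicator function.

**Theorem 5.** *Assume $(GBCQ(f,\mathcal A))$ and one of the following hypotheses.*

*(a) $X$ contains no copy of $c_0$, and $Y^*$ is a Fréchet or an (LB)-space for some topology finer than the weak\* topology.*

*(b) $X$ satisfies $(TM)$, and $Y$ is arbitrary.*

*Then, for every $p\in X^*$ such that $f+\langle p,\cdot\rangle$ has bounded lower level sets on $\mathcal A$,*
$$\inf_{x\in\mathcal A}[f(x)+\langle p,x\rangle]=\sup_{\lambda\in C^*}\inf_{x\in U}[f(x)+\langle p,x\rangle+(\lambda g)(x)].$$
*In particular, if $\mathcal A$ is bounded, this holds for all $p\in X^*$.*

**Proof.** Put $\varphi=f+\delta_{\mathcal A}$. For $\lambda\in C^*$ let
$$\Theta(\lambda,q)=\sup\{\langle q,x\rangle-f(x)-\langle\lambda,g(x)\rangle:\ x\in U\cap\operatorname{dom}(f)\cap\operatorname{dom}(g)\},$$
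and let $\Theta(\lambda,q)=+\infty$ for $\lambda\notin C^*$. This function is convex, and it is lower semicontinuous when $Y^*$ carries the weak\* topology. The function $h=\inf_\lambda\Theta(\lambda,\cdot)$ is convex, and $h\ge\varphi^*$.

The optimal values of $(P_p)$ and $(D_p)$ are $-\varphi^*(-p)$ and $-h(-p)$. We must therefore prove that $h=\varphi^*$ on $\Omega$, which we may assume non-empty.

If $q\in\partial\varphi(x)$, the multiplier provided by $(GBCQ(f,\mathcal A))$ satisfies $\Theta(\lambda,q)=\langle q,x\rangle-f(x)=\varphi^*(q)$. Thus $h=\varphi^*$ on $R(\partial\varphi)$.

Under (a), Theorem 2 shows that $h$ is bounded above on a non-empty open set. Hence $h$ is continuous on the non-empty interior of $\operatorname{dom}(h)$. The closure of the convex set $\operatorname{dom}(h)$ contains $\Omega$, so this interior contains $\Omega$ too. The continuous functions $h$ and $\varphi^*$ agree on a dense subset of $\Omega$, and therefore on all of $\Omega$.

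Under (b), let $\bar p\in\Omega$. By Theorem 3, $\bar p$ is the average of functionals $q_1,\dots,q_4\in R(\partial\varphi)$ arbitrarily close to $\bar p$. Then $h(\bar p)\le\frac14\sum_i\varphi^*(q_i)$. Continuity of $\varphi^*$ gives $h(\bar p)\le\varphi^*(\bar p)$. $\square$

**Remark 3.** The assumption on $Y$ in (a) holds for metrizable $Y$, because the polars of a countable base of zero neighbourhoods generate Banach spaces which cover $Y^*$. It also holds when $Y$ is the dual of a Fréchet space, equipped with its weak\* topology. This includes constraints in $L^\infty$ with multipliers in $L^1$, and operator inequalities with trace class multipliers. By Theorem 4, hypothesis (b) holds for $L^1$-spaces, spaces of measures and all their closed subspaces.

Consider now an arbitrary index set $T$, continuous convex functions $g_t:X\to\mathbb R$, and the non-empty set $\mathcal A=\{x\in U:g_t(x)\le0\ \forall t\in T\}$. The locally Farkas-Minkowski condition asks that, at every $x\in\mathcal A$,
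$$(LFM)\qquad\partial\delta_{\mathcal A}(x)=\partial\delta_U(x)+\operatorname{cone}\bigcup_{g_t(x)=0}\partial g_t(x),$$
where cone denotes the generated convex cone, including the origin.

**Corollary 1.** *Assume $(LFM)$, and let $f:X\to\mathbb R$ be continuous and convex, with bounded lower level sets on $\mathcal A$. Then*
$$\inf_{x\in\mathcal A}f(x)=\sup_{\lambda\ge0}\inf_{x\in U}\Big[f(x)+\sum_{t\in T}\lambda_tg_t(x)\Big]$$
*in each of the following cases.*

*(a) $X$ contains no copy of $c_0$, $\sup_t|g_t(x)|<\infty$ for every $x\in U$, and $\lambda$ ranges over $\ell^1(T)$.*

*(b) $X$ satisfies $(TM)$, and $\lambda$ ranges over the finitely supported families.*

**Proof.** Since $f$ is continuous, $\partial(f+\delta_{\mathcal A})=\partial f+\partial\delta_{\mathcal A}$. So $(LFM)$ gives $(GBCQ(f,\mathcal A))$ with finitely supported multipliers. Put $g(x)=(g_t(x))_{t\in T}$ on $U$ and $g(x)=\infty$ elsewhere. Apply Theorem 5 with $Y=\ell^\infty(T)$ under its weak\* topology in case (a), and with $Y=\mathbb R^T$ in case (b). $\square$

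**Example 1.** The assumption on the level sets cannot be omitted. Take $X=U=\mathbb R^2$, $T=\mathbb R$ and $g_t(a,b)=e^{-t}(1+t-a)-b$. These are the tangent inequalities of $\mathcal A=\{(a,b):b\ge e^{-a}\}$, so $(LFM)$ holds. For $f(a,b)=b$ the primal value is $0$. Every Lagrangian with finitely supported $\lambda\ge0$ is a non-constant affine function, so the dual value is $-\infty$.

The last theorem shows that the exclusion of $c_0$ is exactly what is needed.

**Theorem 6.** *For a real Banach space $X$ the following statements are equivalent, where $D$ ranges over the non-empty bounded closed convex subsets of $X$.*

*(i) $X$ contains no copy of $c_0$.*

*(ii) For every $D$, the support functionals of $D$ span a barrelled subspace of $X^*$.*

*(iii) For every $D$, each continuous linear map from a Fréchet space into $X^*$ whose range contains the support functionals of $D$ is onto.*

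*(iv) If $\mathcal A$ is bounded and $Y$ is as in Theorem 5(a), then $(GBCQ(f,\mathcal A))$ implies that $(P_p)$ and $(D_p)$ have equal optimal values for all $p\in X^*$.*

*If $X$ is a Banach lattice, they are also equivalent to each of the following.*

*(v) For every $D$, each element of $X^*$ is a sum of four support functionals of $D$.*

*(vi) Statement (iv) holds for every separated locally convex space $Y$.*

**Proof.** Assume (i) and take $\varphi=\delta_D$. Then $\Omega=X^*$, and $R(\partial\varphi)$ is the cone of support functionals of $D$.

Let $B$ be a barrel in the span of this cone. The sets $n\operatorname{cl}(B)$ cover $R(\partial\varphi)$. By Theorem 1, the absolutely convex set $\operatorname{cl}(B)$ is a zero neighbourhood in $X^*$. Hence $B$ is a zero neighbourhood in the span, which proves (ii).

Statement (iii) follows from Theorem 2, with $\Theta$ the indicator function of the graph of the map. Statement (iv) is part of Theorem 5. For lattices, (v) and (vi) follow from Theorems 3, 4 and 5.

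Conversely, let $(e_j)\subseteq X$ be equivalent to the unit vector basis of $c_0$, and let $U$ be its closed linear span. Extend the coordinate functionals to a bounded sequence $(e_j^*)\subseteq X^*$. Take $f=0$, $Y=\mathbb R$, $C=\mathbb R_+$ and the Lipschitz convex function
$$g(x)=\sum_{j\ge1}2^{-j}\big(|\langle e_j^*,x\rangle|-1\big)^+ .$$
Then $\mathcal A$ is the copy of the unit ball of $c_0$. Its support functionals form the dense subspace $S_0$ of those $q$ for which $\langle q,e_j\rangle=0$ eventually. Choose $p\in X^*$ with $\langle p,e_j\rangle=j^{-2}$ for all $j$.

Since $p\notin S_0$, statement (v) fails. The functionals $q\mapsto j\langle q,e_j\rangle$ are pointwise bounded on $S_0$ and have unbounded norms, so (ii) fails. The space $\{q:\sup_j2^j|\langle q,e_j\rangle|<\infty\}$ is a Banach space under the sum of this supremum and $\|q\|$. It contains $S_0$ but not $p$, so (iii) fails.

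Let $x\in\mathcal A$ and $q\in\partial\delta_{\mathcal A}(x)$, and put $\lambda=\max_j2^j|\langle q,e_j\rangle|$. For $y\in U$,
$$\langle q,y\rangle\le\sum_j|\langle q,e_j\rangle|+\lambda g(y)=\langle q,x\rangle+\lambda g(y).$$
This proves the inclusion "$\subseteq$" in $(GBCQ(0,\mathcal A))$, and the opposite inclusion always holds.

However, for every $\lambda\ge0$ there is $j$ with $\lambda2^{-j}<j^{-2}$. Then $\langle p,\cdot\rangle+\lambda g$ is unbounded below along the ray $-\mathbb R_+e_j$. So $(D_p)$ has value $-\infty$, while $(P_p)$ has a finite value. Thus (iv) and (vi) fail. $\square$

**Remark 4.** The set $D$ may be the unit ball of any equivalent norm. The lattice $L^1[0,1]$ contains no copy of $c_0$ and fails the Radon-Nikodým property. By (v), under every equivalent norm on it, each functional is a sum of four norm attaining ones.

## 5 Conclusions

Stable total duality is a requirement on solvable problems only, yet it can force a zero duality gap for all linear perturbations with bounded feasible level sets. When the multipliers form a Fréchet or an (LB)-space, it always does so exactly in the Banach spaces without $c_0$. For Banach lattices the same criterion holds with no restriction on the locally convex constraint space.

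For a general Banach space combined with an arbitrary constraint space, we have shown that $(TM)$ is sufficient and that the absence of $c_0$ is necessary. We do not obtain an exact characterization in that case. Dual attainment is not asserted for problems without a primal solution.
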